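# A short proof of the nonlinear Céa lemma for energy minimisation in nonlinear approximation spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magueresse and Badia (arXiv:2508.17687) analyse an alternating scheme that minimises the energy of a linear self-adjoint elliptic problem over a nonlinear approximation space. Their main result is global convergence under directional convexity, which yields a nonlinear version of Céa's lemma. We give a short, self-contained proof with the same hypotheses, step sizes and constants. It evaluates one inequality between affine functions at two points, and uses no three-point identity, preliminary local analysis or perturbation estimate for the linear system. The same inequality gives local convergence. The argument also removes an assumption on the basis functions and improves the explicit constant in the optimisation error from cubic to linear in the inverse of the smallest Gram eigenvalue.

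## 1. Introduction

Approximation spaces with movable basis functions, such as free-knot splines and neural networks, turn a linear elliptic problem into a non-convex optimisation problem. An error estimate must then account for the optimiser as well as for the space. Magueresse and Badia [1] obtain such an estimate for a scheme that alternates linear solves for the coefficients with mirror descent on the parameters of the basis. Building on the study of basins of attraction in [2], they show that iterates started near the global minimisers stay near them, and that the squared error exceeds the best possible one by $O(1/n)$ after $n$ steps [1, Lemma 5 and Corollary 1].

For convex objectives, this rate is classical. The usual proof rests on the three-point identity of Chen and Teboulle [3]; see also [4]. The works [5–7] show that smoothness need only be measured relative to the mirror map, which amounts to the convexity of the mirror map minus a multiple of the objective. Closely related viewpoints include Bregman proximal points [8], difference-of-convex iterations [9] and majorising surrogates [10].

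A second line of work concerns the elimination of the linear coefficients [11]. To apply a descent theorem to the resulting reduced energy, one commonly proves that the optimal coefficients depend on the parameters in a Lipschitz manner, and deduces that the reduced gradient does too. This is the route of [1, Lemmas 6 and 7] and, recently, of [12, Appendix B]. In convex alternating minimisation, by contrast, the rate is known not to depend on the smoothness of a block that is solved exactly [13, 14]. Freezing that block gives the variational surrogate of [10].

### Contributions

We simplify the proof of global convergence in two places.

First, the one-step estimate is affine in the comparison point. It says that the tangent of the function minimised by the mirror step, taken at the minimiser, lies above the minimum value. Evaluating it at the current iterate shows that the energy does not increase. Evaluating it at a nearest global minimiser gives both the invariance of the basin and the rate.

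Second, we remove the stability analysis of the linear solve, which is the longest part of the route from the structural assumptions to Céa's lemma in [1]. The proof applies unchanged to the energy with frozen coefficients, so it needs no Lipschitz estimate for the reduced gradient. If that regularity is wanted, it follows in a few lines by polarisation.

We know of no proof of the theorem other than that of [1]. The shortest alternative we can assemble from the literature transplants the convex analyses [3–8] and adds the usual regularity estimate. Against that alternative, the first saving is modest: the one-step estimate is the classical one, and only its derivation is shorter. The second saving removes a whole stage of the argument. The use of relative convexity is due to [5–8], and the idea of freezing a block comes from [10, 13, 14]. No result of these papers or of [1] is used in our proofs.

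## 2. Abstract setting

### 2.1. Continuous problem

Let $U$ be a Hilbert space and $\ell$ a continuous linear form on $U$. Let $a$ be a symmetric bilinear form on $U$ with continuity constant $\|a\|$ and coercivity constant $\alpha>0$. Write $\|v\|_a^2\doteq a(v,v)$, and let $u^\star\in U$ solve $a(u^\star,\cdot)=\ell$. The energy $\mathcal J(v)\doteq\frac12a(v,v)-\ell(v)$ satisfies

$$\mathcal J(v)=\mathcal J(u^\star)+\tfrac12\|v-u^\star\|_a^2. \tag{1}$$

### 2.2. Linear and nonlinear parameters

The linear parameters range over $\mathbb W=\mathbb R^{n_{\rm L}}$, and the nonlinear parameters over a nonempty set $\mathbb X\subset\mathbb R^{n_{\rm NL}}$. We fix a norm $\|\cdot\|_{\mathbb X}$ on $\mathbb R^{n_{\rm NL}}$ and measure gradients in its dual norm. Given basis functions $\varphi_i:\mathbb X\to U$, define the realisation, the approximation space and the discrete energy by

$$\mathcal R(w,\xi)\doteq\sum_i w_i\varphi_i(\xi),\qquad V\doteq\mathcal R(\mathbb W\times\mathbb X),\qquad \mathcal K\doteq\mathcal J\circ\mathcal R .$$

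Set $\mathcal K^\star\doteq\inf\mathcal K=\inf_V\mathcal J$. With $A_{ij}\doteq a(\varphi_j,\varphi_i)$ and $b_i\doteq\ell(\varphi_i)$, we have

$$\mathcal K(w,\xi)=\tfrac12w^*A(\xi)w-w^*b(\xi). \tag{2}$$

Conversely, if $(e_i)$ is the canonical basis of $\mathbb W$, polarisation gives

$$A_{ij}=\mathcal K(e_i+e_j,\cdot)-\mathcal K(e_i,\cdot)-\mathcal K(e_j,\cdot),\qquad b_i=\tfrac12\big(\mathcal K(-e_i,\cdot)-\mathcal K(e_i,\cdot)\big). \tag{3}$$

The algorithm requires each $\mathcal K(w,\cdot)$ to be differentiable on $\mathbb X$, and we assume this throughout. By (3), $A$ and $b$ are then differentiable, whether or not the basis functions are.

### 2.3. Reduced energy

As in [1], the exact linear solve is defined under the following assumption.

**Assumption 1.** There is $\omega_{\min}>0$ such that $\|\mathcal R(w,\xi)\|_U^2\ge\omega_{\min}\|w\|_2^2$ on $\mathbb W\times\mathbb X$.

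The eigenvalues of $A$ are then at least $\alpha\omega_{\min}$. The best linear parameters and the reduced energy are

$$w^{\rm best}\doteq A^{-1}b,\qquad \mathcal K^{\rm red}\doteq\min_{w\in\mathbb W}\mathcal K(w,\cdot)=-\tfrac12b^*A^{-1}b,$$

and we write $\mathcal R^{\rm red}(\xi)\doteq\mathcal R(w^{\rm best}(\xi),\xi)$. Since $\partial(A^{-1})=-A^{-1}(\partial A)A^{-1}$, we have, at $w=w^{\rm best}(\xi)$,

$$\nabla\mathcal K^{\rm red}(\xi)=\tfrac12\sum_{i,j}w_iw_j\nabla A_{ij}(\xi)-\sum_iw_i\nabla b_i(\xi)=\nabla_{\mathbb X}\mathcal K(w,\xi). \tag{4}$$

## 3. Algorithm

We study the sequence $(w_k,\xi_k)_{k\ge0}$ generated by [1, Algorithm 1]. After an initial linear update, each iteration first updates $\xi$, with step size $\gamma_k>0$, and then updates $w$. We write a single iteration as $(w,\xi)\mapsto(w_+,\xi_+)$, with step size $\gamma$.

### 3.1. Update of the linear parameters

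The *exact update* minimises $\mathcal K(\cdot,\xi_+)$ over $\mathbb W$. With this choice, $w_k=w^{\rm best}(\xi_k)$ for all $k\ge0$. The *steepest descent update* minimises the same function along the line through $w$ in the direction $\nabla_{\mathbb W}\mathcal K(w,\xi_+)$.

### 3.2. Update of the nonlinear parameters

**Assumption 2.** The set $\mathbb X$ is compact and convex.

The *tangent* at $\xi$ of a differentiable function $g:\mathbb X\to\mathbb R$ is the affine function

$$T_\xi g\doteq g(\xi)+\langle\nabla g(\xi),\cdot-\xi\rangle .$$

Fix a differentiable function $\psi$ on $\mathbb X$, with Bregman divergence $D_\psi(\cdot\,;\xi)\doteq\psi-T_\xi\psi$. We assume that $\psi$ is $\mu$-strongly convex for some $\mu>0$, that is, $D_\psi(\eta;\xi)\ge\frac\mu2\|\eta-\xi\|_{\mathbb X}^2$ for all $\xi,\eta\in\mathbb X$.

The *mirror step* $\xi_+$ minimises $\gamma\langle\nabla_{\mathbb X}\mathcal K(w,\xi),\cdot\rangle+D_\psi(\cdot\,;\xi)$ over $\mathbb X$. Hence, for any differentiable $g$ with $\nabla g(\xi)=\nabla_{\mathbb X}\mathcal K(w,\xi)$, it minimises

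$$m\doteq\gamma T_\xi g+D_\psi(\cdot\,;\xi)=\psi-T_\xi(\psi-\gamma g). \tag{5}$$

The derivative of $m$ at $\xi_+$ towards any point of $\mathbb X$ is non-negative, so $m(\xi_+)\le T_{\xi_+}m$ on $\mathbb X$. Since $m-\psi$ is affine, $m-T_{\xi_+}m=D_\psi(\cdot\,;\xi_+)$. Therefore

$$m(\xi_+)\le m(\eta)-D_\psi(\eta;\xi_+)\qquad\text{for all }\eta\in\mathbb X. \tag{6}$$

This is the classical inequality of [3, 4], and it is all that we use about the mirror step.

## 4. Convergence analysis

The main results are Lemma 2 and Corollary 1. Their proofs use only (1) and (4)–(6), and do not depend on the other lemmas. The table compares the ingredients with those of [1].

| Step | In [1] | Here |
|---|---|---|
| One-step estimate | Descent lemma, optimality condition, three-point identity, lower bound on $D_\psi$ | Inequality (6) and convexity of $\psi-\gamma g$ |
| Monotonicity of the energy | Local convergence lemma | The one-step estimate at $\eta=\xi$ |
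| Existence of admissible steps | Lemmas 6 and 7, with regularity of the basis | Frozen coefficients, or formula (3) |

### 4.1. Local convergence

**Assumption 3** ([1, Assumption 4a]). For some $\nu\in(0,1]$, each map $\nabla_{\mathbb X}\mathcal K(w,\cdot)$ is $\nu$-Hölder on $\mathbb X$, with a constant $L(w)>0$.

For $\nu<1$ and $\varepsilon>0$, we follow Nesterov [15] and set

$$L_{\nu,\varepsilon}(w)\doteq\Big(\frac1{2\varepsilon}\,\frac{1-\nu}{1+\nu}\Big)^{\frac{1-\nu}{1+\nu}}L(w)^{\frac2{1+\nu}}.$$

For $\nu=1$, we set $L_{1,\varepsilon}\doteq L$ and also allow $\varepsilon=0$. Stationarity is measured by the norms of the gradient mapping and of the linear residual,

$$G_k\doteq\gamma_k^{-1}\|\xi_{k+1}-\xi_k\|_{\mathbb X},\qquad R_k\doteq\|\nabla_{\mathbb W}\mathcal K(w_k,\xi_{k+1})\|_2 .$$

Let $\beta_k$ be the largest eigenvalue of $A(\xi_{k+1})$. We take it to be positive, as it is under Assumption 1.

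**Lemma 1** (Local convergence). *Let Assumptions 2 and 3 hold, and set $c_k\doteq\gamma_k(2\mu-\gamma_kL_{\nu,\varepsilon}(w_k))$. For either linear update,*

$$\mathcal K(w_{k+1},\xi_{k+1})\le\mathcal K(w_k,\xi_k)-\tfrac12c_kG_k^2-\tfrac12\beta_k^{-1}R_k^2+\varepsilon .$$

*If all $c_k\ge0$ and $S_n\doteq\sum_{k<n}\min(c_k,\beta_k^{-1})>0$, then*

$$\min_{0\le k<n}\,(G_k^2+R_k^2)\le\frac{2(\mathcal K(w_0,\xi_0)-\mathcal K^\star+n\varepsilon)}{S_n}.$$

*Proof.* See Appendix A.1. ∎

*Remark.* This is [1, Lemma 3], with two adjustments that the original proof also needs. The eigenvalue is taken at $\xi_{k+1}$, where the linear update is performed. The condition $c_k\ge0$, required to form a weighted mean, is made explicit.

### 4.2. Global convergence

Under Assumptions 1 and 2, the set $\mathbb X^\star$ of minimisers of $\mathcal K^{\rm red}$ is nonempty and compact. Define

$$\delta(\xi)\doteq\min_{\xi^\star\in\mathbb X^\star}D_\psi(\xi^\star;\xi).$$

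**Assumption 4** (Directional convexity, [1, Assumption 5]). There is $\rho>0$ with the following property. Whenever $\delta(\xi)\le\rho$, the minimum defining $\delta(\xi)$ is attained at some $\xi^\star$ such that $\mathcal K^{\rm red}$ is convex on the segment $[\xi,\xi^\star]$.

**Lemma 2** (Global convergence). *Let Assumptions 1, 2 and 4 hold, let $\delta(\xi_0)\le\rho$, and use exact linear updates. Suppose that one of the following holds:*

*(a) $\nabla\mathcal K^{\rm red}$ is Lipschitz with constant $L^{\rm red}>0$, and $\gamma_k\le\mu/L^{\rm red}$ for all $k$;*

*(b) Assumption 3 holds with $\nu=1$, and $\gamma_k\le\mu/L(w_k)$ for all $k$.*

*Then $\delta(\xi_{k+1})\le\delta(\xi_k)$ for all $k\ge0$, and for all $n\ge1$,*

$$\mathcal K^{\rm red}(\xi_n)\le\mathcal K^\star+\frac{\delta(\xi_0)}{\sum_{k=0}^{n-1}\gamma_k}.$$

*Proof.* See Appendix A.2. ∎

**Corollary 1** (Nonlinear Céa lemma). *In the setting of Lemma 2, let $\bar L=L^{\rm red}$ in case (a), and let $\bar L$ bound all the $L(w_k)$ in case (b). If $\gamma_k=\zeta\mu/\bar L$ with $\zeta\in(0,1]$, then for all $n\ge1$,*

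$$\|\mathcal R^{\rm red}(\xi_n)-u^\star\|_a^2\le\inf_{v\in V}\|v-u^\star\|_a^2+\frac{2\bar L\,\delta(\xi_0)}{\zeta\mu n}.$$

*Proof.* See Appendix A.3. ∎

*Remark.* Case (a) is [1, Lemma 5 and Corollary 1]. The printed statement calls $L^{\rm red}$ a Lipschitz constant of $\mathcal K^{\rm red}$, but its proof and the surrounding text show that the gradient is meant. The distinction matters. Take the Euclidean plane for $(U,a)$, with $u^\star=(1,0)$, $\varphi_1(\xi)=(\cos\xi,\sin\xi)$, $\mathbb X=[-\frac12,\frac12]$ and $\psi=\xi^2/2$. Then $\mathcal K^{\rm red}=-\frac12\cos^2\xi$ is convex and Lipschitz with constant $\frac12\sin1$. With $\xi_0=\frac12$ and $\gamma_k=2/\sin1$, the iterates alternate between $\pm\frac12$.

### 4.3. Sufficient conditions for convergence

The next lemma shows that Assumptions 1–3 with $\nu=1$ provide a finite $\bar L$ in both cases. The regularity of the basis functions required by [1, Assumption 3] can therefore be dropped.

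**Lemma 3.** *Under Assumptions 1–3, $w^{\rm best}$ is Lipschitz and $\nabla\mathcal K^{\rm red}$ is $\nu$-Hölder. Moreover, $L(w)$ can be chosen bounded on $w^{\rm best}(\mathbb X)$.*

*Proof.* See Appendix A.4. ∎

For a differentiable basis, the constant can be made explicit. We measure an array of elements of $U$ by the Euclidean norm of the $U$-norms of its entries.

**Lemma 4.** *Let Assumptions 1 and 2 hold, and let $\|\cdot\|_{\mathbb X}$ be the Euclidean norm. Suppose that $\varphi=(\varphi_i)$ is differentiable in $U$, that $\|\varphi\|\le M_0$ and $\|\nabla\varphi\|\le M_1$, and that $\nabla\varphi$ is $M_2$-Lipschitz. Then Assumption 3 holds with $\nu=1$, and in case (b) one may take any positive*

$$\bar L\ge\frac{\|\ell\|^2}{\alpha}\Big(\kappa\,(M_1^2+M_0M_2)+\kappa^{1/2}M_2\Big),\qquad\kappa\doteq\frac{\|a\|}{\alpha\omega_{\min}}.$$

*Proof.* See Appendix A.5. ∎

As $\omega_{\min}\to0$ with the other constants fixed, this bound grows like $\omega_{\min}^{-1}$. The bound on $L^{\rm red}$ supplied by [1, Lemma 7] grows like $\omega_{\min}^{-3}$.

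## 5. Conclusion

The nonlinear Céa lemma follows from one tangent inequality, evaluated at the current iterate and at a nearest minimiser. The energy with frozen coefficients touches the reduced energy from above, so the sensitivity of the linear solve plays no part in the rate. In applications, the substantial hypothesis left to verify is directional convexity.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Consider iteration $k$. Let $g=\mathcal K(w,\cdot)$ and $d=\|\xi_+-\xi\|_{\mathbb X}=\gamma G_k$. By (6) at $\eta=\xi$ and the strong convexity of $\psi$,

$$T_\xi g(\xi_+)\le g(\xi)-\mu d^2/\gamma .$$

Integrating the Hölder bound along $[\xi,\xi_+]$ gives

$$g(\xi_+)-T_\xi g(\xi_+)\le\frac{L(w)}{1+\nu}d^{1+\nu}\le\tfrac12L_{\nu,\varepsilon}(w)d^2+\varepsilon .$$

For $\nu<1$, the last step, taken from [15], is the weighted arithmetic–geometric mean inequality for $L_{\nu,\varepsilon}(w)d^2/(1+\nu)$ and $2\varepsilon/(1-\nu)$, with weights $(1+\nu)/2$ and $(1-\nu)/2$.

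Let $r=-\nabla_{\mathbb W}\mathcal K(w,\xi_+)$. Both linear updates minimise over a set containing $w+r/\beta_k$, so by (2),

$$\mathcal K(w_+,\xi_+)\le g(\xi_+)-\frac{R_k^2}{\beta_k}+\frac{r^*A(\xi_+)r}{2\beta_k^2}\le g(\xi_+)-\frac{R_k^2}{2\beta_k}.$$

Adding the three displays proves the first claim. For the second, sum over $k<n$, use $\mathcal K\ge\mathcal K^\star$, and note that $\sum_{k<n}(c_kG_k^2+\beta_k^{-1}R_k^2)\ge S_n\min_{k<n}(G_k^2+R_k^2)$. ∎

### A.2. Proof of Lemma 2

Let $f=\mathcal K^{\rm red}-\mathcal K^\star\ge0$, and consider iteration $k$. Take $g=f$ in case (a), and $g=\mathcal K(w_k,\cdot)-\mathcal K^\star$ in case (b). In both cases $g\ge f$, and (4) shows that $T_\xi g=T_\xi f$ and that $g$ may be used in (5).

Since $\psi$ is $\mu$-strongly convex and $\gamma\nabla g$ is $\mu$-Lipschitz, $\psi-\gamma g$ has a monotone gradient. It is thus convex and lies above its tangent at $\xi$, so (5) gives $m\ge\gamma g\ge\gamma f$. By (6),

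$$\gamma f(\xi_+)\le\gamma\,T_\xi f(\eta)+D_\psi(\eta;\xi)-D_\psi(\eta;\xi_+)\qquad\text{for all }\eta\in\mathbb X .$$

Taking $\eta=\xi$ gives $f(\xi_+)\le f(\xi)$. If $\delta(\xi)\le\rho$, take for $\eta$ the point $\xi^\star$ of Assumption 4. Convexity on $[\xi,\xi^\star]$ gives $T_\xi f(\xi^\star)\le f(\xi^\star)=0$, while $D_\psi(\xi^\star;\xi)=\delta(\xi)$ and $D_\psi(\xi^\star;\xi_+)\ge\delta(\xi_+)$. Hence

$$0\le\gamma f(\xi_+)\le\delta(\xi)-\delta(\xi_+).$$

In particular $\delta(\xi_+)\le\delta(\xi)\le\rho$, so by induction this holds at every iteration. Summing and using the monotonicity of $f(\xi_k)$, we obtain

$$f(\xi_n)\sum_{k<n}\gamma_k\le\sum_{k<n}\gamma_kf(\xi_{k+1})\le\delta(\xi_0).\qquad∎$$

### A.3. Proof of Corollary 1

By (1),

$$\|\mathcal R^{\rm red}(\xi_n)-u^\star\|_a^2-\inf_{v\in V}\|v-u^\star\|_a^2=2\big(\mathcal K^{\rm red}(\xi_n)-\mathcal K^\star\big).$$

Apply Lemma 2 with $\sum_{k<n}\gamma_k=n\zeta\mu/\bar L$. ∎

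### A.4. Proof of Lemma 3

By (3), the entries of $A$ and $b$ have $\nu$-Hölder gradients. They are therefore bounded and Lipschitz on the compact convex set $\mathbb X$. Since $\det A\ge(\alpha\omega_{\min})^{n_{\rm L}}$, Cramer's rule shows that $w^{\rm best}$ is also bounded and Lipschitz. Formula (4) then expresses $\nabla\mathcal K^{\rm red}$ as a sum of products of bounded $\nu$-Hölder functions. Finally, by (2), one may take $L(w)=C(1+\|w\|_2^2)$ with $C$ independent of $w$. ∎

### A.5. Proof of Lemma 4

Fix $w$, and set $s=\|a\|^{1/2}\|w\|_2$ and $E=\mathcal R(w,\cdot)-u^\star$. In the energy norm, the Cauchy–Schwarz inequality shows that $E$ is bounded by $sM_0+\|u^\star\|_a$, and that its differential $\mathrm DE$ is bounded by $sM_1$ and is $sM_2$-Lipschitz. By (1), the differential of $\mathcal K(w,\cdot)$ is $a(E,\mathrm DE\,\cdot)$. It is therefore Lipschitz with constant

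$$s^2M_1^2+(sM_0+\|u^\star\|_a)\,sM_2 .$$

If $w=w^{\rm best}(\xi)$, then $\mathcal R(w,\xi)$ is the $a$-orthogonal projection of $u^\star$ onto $\mathcal R(\mathbb W,\xi)$. Hence $\alpha\omega_{\min}\|w\|_2^2\le\|u^\star\|_a^2$, that is, $s^2\le\kappa\|u^\star\|_a^2$. The claim follows from $\|u^\star\|_a^2\le\|\ell\|^2/\alpha$. ∎

## References

[1] A. Magueresse and S. Badia. A convergence framework for energy minimisation of linear self-adjoint elliptic PDEs in nonlinear approximation spaces. arXiv:2508.17687, 2025.

[2] Y. Traonmilin, J.-F. Aujol and A. Leclaire. The basins of attraction of the global minimizers of non-convex inverse problems with low-dimensional models in infinite dimension. *Inf. Inference* 12 (2023), 113–156.

[3] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* 3 (1993), 538–543.

[4] P. Tseng. Approximation accuracy, gradient methods, and error bound for structured convex optimization. *Math. Program.* 125 (2010), 263–295.

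[5] B. Birnbaum, N. R. Devanur and L. Xiao. Distributed algorithms via gradient descent for Fisher markets. *ACM Conference on Electronic Commerce*, 2011.

[6] H. H. Bauschke, J. Bolte and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.* 42 (2017), 330–348.

[7] H. Lu, R. M. Freund and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.* 28 (2018), 333–354.

[8] Y. Zhou, Y. Liang and L. Shen. A simple convergence analysis of Bregman proximal gradient algorithm. arXiv:1503.05601.

[9] O. Faust, H. Fawzi and J. Saunderson. A Bregman divergence view on the difference-of-convex algorithm. *AISTATS*, PMLR 206 (2023), 3427–3439.

[10] J. Mairal. Optimization with first-order surrogate functions. *ICML*, 2013. arXiv:1305.3120.

[11] G. H. Golub and V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.* 10 (1973), 413–432.

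[12] A. Chowdhary, E. Newman and D. Verma. Boost like a (Var)Pro: trust-region gradient boosting via variable projection. arXiv:2603.23658, 2026.

[13] A. Beck. On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. *SIAM J. Optim.* 25 (2015), 185–209.

[14] J. Diakonikolas and L. Orecchia. Alternating randomized block coordinate descent. *ICML*, 2018. arXiv:1805.09185.

[15] Y. Nesterov. Universal gradient methods for convex optimization problems. *Math. Program.* 152 (2015), 381–404.
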